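\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Stress intensity factors of non-penetrating cracks]
{Stress intensity factors of non-penetrating cracks and application to Comninou's contact zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A curved crack on the interface of two anisotropic elastic bodies in three dimensions is considered under the frictionless non-penetration condition. Nothing is assumed about the set where the crack faces touch. We prove that the displacement has a unique square-root singular term at every point of the crack front, and we classify these terms. The shape derivative of the energy is shown to obey Irwin's formula with a H\"older continuous density. The main tool is a monotonicity formula for the interaction integral. For isotropic materials with nonzero Dundurs parameter, the results justify Comninou's model: under every load the opening intensity factor vanishes, the sign of the sliding factor is fixed by the materials, and the faces are in contact near each point of the front where the sliding factor is not zero.
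\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Our goal is to find the singularity at the front of a crack whose faces may touch, and to express the shape derivative of the energy through it.

On such a crack $\Gamma$ with normal $n$, the jump $[u]$ of the displacement and the contact pressure $p$ satisfy
\begin{equation}\tag{NP}\label{NP}
[u]\cdot n\ge0,\qquad p\ge0,\qquad p\,[u]\cdot n=0 .
\end{equation}
The variational theory of this problem is presented in \cite{KK}. The energy is differentiable with respect to crack extension, see \cite{KS,KOS}, and \cite{Kov} for curvilinear cracks. Kovtunenko and Ohtsuka \cite{KO}, whose paper is our starting point, placed such results in a general primal-dual framework. In all these works the derivative is a domain integral, or a generalized J-integral over a surface enclosing the singular points. Fracture criteria are stated in terms of stress intensity factors. In the linear theory, Irwin's formula links the two notions, and it rests on edge asymptotics, see e.g. \cite{DSW}. These asymptotics cannot be applied under \eqref{NP}, because open and closed parts of the crack might alternate on all scales near the front.

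The difficulty is most serious on the interface of two materials. There the traction-free solution in general oscillates, and the faces overlap \cite{Wil,Eng}. Comninou \cite{Com} postulated a contact zone adjacent to the tip, which makes the singularity one of pure shear. Solutions of this form are known for special plane geometries and loads \cite{GD,NN}. For general anisotropic pairs, however, Deng \cite{Den} found that the field at a closed tip may oscillate as well; see \cite{LG} and the recent \cite{HM} for generalized contact models. In this literature the arrangement of the contact zones is prescribed.

For the variational inequality itself, the closest results known to us are the following. Khludnev and Kozlov \cite{KhK} found the tip asymptotics for the scalar Poisson equation in the plane. Itou, Kovtunenko and Tani \cite{IKT} derived convergent expansions for a straight interface crack between plane isotropic media, allowing friction, when a single contact state prevails near the tip. Knees and Schr\"oder \cite{KnS} proved Besov regularity of order $3/2$, which bounds the strength of the singularity but does not give a leading term.

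In Section~\ref{sec2} we treat smooth curved cracks in three dimensions, with arbitrary anisotropic materials on the two sides and with no hypothesis on the contact set. At every point $s$ of the front $\gamma$ we prove that
\begin{equation}\tag{AS}\label{AS}
u={\rm const}+S_{k(s)}+{\rm o}(r^{1/2})
\end{equation}
in the sense of energy, where $r$ is the distance to the front and $S_k$ is an explicit singular field (Theorem~\ref{theo1}). The materials alone decide between two possibilities: either $S_{k(s)}$ is free of traction, or it has no opening. For a velocity $\Lambda$ tangent to the interface we get Irwin's formula (Theorem~\ref{theo2})
\begin{equation}\tag{IF}\label{IF}
\frac{d}{dt}\mathcal{E}=-\int_\gamma G\,\Lambda\cdot e_1\,ds,\qquad
G=\frac{\pi}{8}\,k\cdot Dk ,
\end{equation}
with the outer conormal $e_1$ and a material matrix $D$. Theorem~\ref{theo3} determines the actual state of contact near nondegenerate points of the front. In Section~\ref{sec3} we deduce Comninou's contact zone for isotropic materials. We also show that an arbitrarily small anisotropy can switch the front to the other possibility.

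The idea is as follows. The interaction integral $I$ of $u$ with an auxiliary singular field \cite{CS}, which is a form of Bueckner's weight function method \cite{Bue}, is independent of the contour in the linear theory. Under \eqref{NP} it is not. But every pair of materials admits an auxiliary field with opening $a\,r^{1/2}$ and pressure $\frac{\kappa}{2}r^{-1/2}$, where $a,\kappa\ge0$ and $a+\kappa>0$. For this field, formally,
\begin{equation}\tag{MF}\label{MF}
I(r)-I(R)=\int_r^R\Bigl(\frac{a}{2\rho^{1/2}}\,p
+\frac{\kappa}{4\rho^{3/2}}\,[u]\cdot n\Bigr)\,d\rho .
\end{equation}
The integrand is nonnegative, since $u$ belongs to the primal cone and $p$ to the dual one. A sharp energy bound keeps $I(r)$ bounded. Hence either the pressure or the opening disappears in the limit $r\to0$, and the limit problem is linear. The other tools are classical: the Stroh formalism and the bimaterial matrix \cite{Suo,Tin}, the J-integral \cite{Ric}, difference quotients, hole filling \cite{Wid}, and improvement of flatness by compactness.

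\section{Crack-front singularity under non-penetration}\label{sec2}

Let a smooth surface $\Sigma$ divide a bounded Lipschitz domain $\Omega\subset\R^3$ into Lipschitz domains $\Omega^\pm$, and let the unit normal $n$ point into $\Omega^+$. Smooth means $C^\infty$. The {\em crack} $\Gamma$ is a relatively open set, compactly contained in $\Sigma$ and bounded by a smooth closed curve $\gamma$. The {\em elasticity tensor} $\mathbf{C}$ has the usual major and minor symmetries, is uniformly positive on symmetric matrices, and is smooth on each $\overline{\Omega^\pm}$. Let $f\in H^1(\Omega;\R^3)$, and let $\Gamma^D\subset\partial\Omega$ have positive area. By Korn's inequality, the energy
\begin{equation}\label{energy}
\mathcal{E}(w;\Gamma)=\int_{\Omega\setminus\overline\Gamma}
\bigl(\tfrac12\mathbf{C}\nabla w:\nabla w-f\cdot w\bigr)
\end{equation}
has a unique minimizer $u$ in the cone
\[
\mathcal{K}(\Gamma)=\{w\in H^1(\Omega\setminus\overline\Gamma;\R^3)\mid\;
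w=0\text{ on }\Gamma^D,\ [w]\cdot n\ge0\text{ on }\Gamma\},
\]
where $[w]=w^+-w^-$.

In a tube around $\gamma$ we use coordinates $(x,s)$ with $x=(x_1,x_2)$. Here $x_2$ is the signed distance to $\Sigma$, $x_1$ is the signed distance to $\gamma$ within $\Sigma$, and $s=x_3$ is the arc length on $\gamma$. The crack becomes $L\times\gamma$ with $L=\{x_2=0,\ x_1\le0\}$. We choose a smooth orthonormal frame $e_1,e_2,e_3$ which equals the coordinate frame on $\gamma$ and has $e_2=n$ on $\Sigma$. Let $v$ be the vector of components of $u$ in this frame. Thus $n=(0,1,0)$, and the constraint reads $[v]_n:=[v]\cdot n\ge0$. The energy density, including the Jacobian, takes the form
\begin{equation}\label{density}
\omega(x,s,v,\nabla v)=\tfrac12\A\nabla v:\nabla v+\mathbb{B}v:\nabla v
+\tfrac12\mathbb{B}'v\cdot v-\tilde f\cdot v .
\end{equation}
The coefficients are smooth up to $\{x_2=0\}$ from either side, $\A$ and $\mathbb{B}'$ are symmetric, and $\tilde f\in H^1$.

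A {\em frozen tensor} is the piecewise constant tensor which equals, for $\pm x_2>0$, the one-sided values of $\A$ at some point of $\{x_2=0\}$. The tensor frozen at $(0,s)$ is denoted by $\A_s$. It consists of the two elasticity tensors at this point of the front.

We write $B_r=\{|x|<r\}$, $Q_r(s)=B_r\times(s-r,s+r)$ and $Q_r=Q_r(0)$. For a plane or spatial set $U$, let $U^\pm=U\cap\{\pm x_2>0\}$, and let $\cH(U)$ be the space of $\R^3$-valued $H^1$ fields on $U$ with the crack removed. A {\em variation} of $v$ is a field $\varphi\in\cH(U)$ with compact support in $U$ such that $[v+\varphi]_n\ge0$. Its support may meet the crack. All variations in the tube satisfy
\begin{equation}\label{VI}
\int(\A\nabla v+g):\nabla\varphi\ge\int b\cdot\varphi,\qquad
g=\mathbb{B}v,\quad b=\tilde f-\mathbb{B}^\top\nabla v-\mathbb{B}'v .
\end{equation}
Korn's inequality in the two half-spaces gives
\begin{equation}\label{korn}
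\int\A_s\nabla w:\nabla w\ge c\int|\nabla w|^2
\end{equation}
for compactly supported $w$ of class $H^1$ on each side, and the same holds for plane fields. We fix $r_0>0$ so small that \eqref{korn} persists for all tensors frozen at points with $|x_1|\le 4r_0$, and for $\A$ itself when $w$ is supported in some $Q_{4r_0}(s)$. For a scalar cutoff $\vartheta$ we will often use the identity
\begin{equation}\label{cut}
\A\nabla w:\nabla(\vartheta^2w)=\A\nabla(\vartheta w):\nabla(\vartheta w)
-\A(w\otimes\nabla\vartheta):(w\otimes\nabla\vartheta).
\end{equation}

\subsection{Singular fields of the model problem}\label{sec2.1}

Fix $s\in\gamma$. A field $V(x)$ solves the {\em model problem} if $V\in\cH(B_R)$ for all $R$, and
\begin{equation}\label{model}
[V]_n\ge0,\qquad\int_{\R^2}\A_s\nabla V:\nabla\varphi\ge0
\quad\text{for all variations $\varphi$ of $V$}.
\end{equation}
The integral is nonnegative whenever $[\varphi]_n\ge0$. For piecewise smooth $\varphi$ supported away from the tip, it therefore equals $\int[\varphi]_n\,dp_V$ with a Radon measure $p_V\ge0$ on $L\setminus\{0\}$, called the {\em pressure}.

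We recall the Stroh formalism \cite{Tin}. Put $A^{lm}=((\A_s)_{iljm})_{i,j=1}^3$ on either side. The traction on $\{x_2=0\}$ is $\tau=A^{21}\partial_1V+A^{22}\partial_2V$. The solutions of the elasticity system which are proportional to $e^{ix_1}$ and decay as $x_2\to\pm\infty$ are $e^{ix_1}\exp(ix_2P^\pm)a$ with $a\in\mathbb{C}^3$, where
\[
A^{11}+(A^{12}+A^{21})P^\pm+A^{22}(P^\pm)^2=0,\qquad
\pm\Im\operatorname{spec}P^\pm>0 .
\]
The {\em impedance matrices} $Z^\pm=\mp i(A^{21}+A^{22}P^\pm)$ are Hermitian and positive definite, since $\bar a\cdot Z^\pm a$ is twice the energy of this solution per unit length. The dot always denotes the bilinear product. These matrices depend continuously on $s$. We define real matrices $D$ and $W$ by
\begin{equation}\label{DW}
M=\bigl((Z^+)^{-1}+(Z^-)^{-1}\bigr)^{-1}=D+iW .
\end{equation}
Then $D$ is symmetric and positive definite, and $W$ is skew. The matrix $D^{-1}W$ is skew for the scalar product $k\cdot Dl$. Its spectral radius is less than one, because $D\pm iW>0$.

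For a $\mathbb{C}^3$-valued function $\Theta$ holomorphic in the upper half-plane, set
\[
\Theta\langle P^\pm\rangle(x)=\sum_{j=1}^3\Theta_j(x_1{\rm Id}+x_2P^\pm)e_j .
\]
This field solves the elasticity system for $\pm x_2>0$. Its trace is $\Theta$, and its traction is $\pm iZ^\pm\Theta'$. The {\em field with potential} $\Theta$ is
$V=\pm\Im\bigl((Z^\pm)^{-1}M\Theta\bigr)\langle P^\pm\rangle$. On the real line it satisfies
\begin{equation}\label{pot}
[V]=\Im\Theta,\qquad\tau^+=\tau^-=\Re(M\Theta').
\end{equation}

We distinguish two types of points of the front. For each type we define a space $\cX$, a matrix $\Xi$ and a linear form $\kappa$ on $\cX$.
\begin{itemize}
\item The point $s$ is of {\em open type} if $W=0$ or $W_{13}\neq0$. Then
\[
\cX=\R^3,\qquad\Xi=-\tfrac1\pi\arctan(D^{-1}W),\qquad\kappa=0 .
\]
\item The point $s$ is of {\em closed type} if $W\ne0$ and $W_{13}=0$. Then
\[
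\cX=\{k\mid k\cdot n=0\},\qquad\Xi=0,\qquad\kappa(k)=-n\cdot Wk .
\]
In this case $Wk=-\kappa(k)n$ for $k\in\cX$, and $\kappa\ne0$.
\end{itemize}
The matrices $r^\Xi$, $r>0$, are $D$-orthogonal. The {\em singular field} $S_k$ of intensity $k\in\cX$ is the field with potential $({\rm Id}+2\Xi)^{-1}z^{1/2+\Xi}k$. It has no jump for $x_1>0$, and it scales as
\begin{equation}\label{scale}
r^{-1/2}S_k(rx)=S_{r^\Xi k}(x).
\end{equation}
At the point $(-r,0)$ of the crack, \eqref{pot} gives
\begin{subequations}\label{sing}
\begin{gather}
[S_k]=r^{1/2}({\rm Id}+2\Xi)^{-1}\cos(\pi\Xi)\,r^\Xi k,\label{singa}\\
\tau=\tfrac12r^{-1/2}\bigl(D\sin\pi\Xi+W\cos\pi\Xi\bigr)r^\Xi k=-p_kn,\qquad
p_k:=\frac{\kappa(k)}{2r^{1/2}}.\label{singb}
\end{gather}
\end{subequations}
Thus $S_k$ is free of traction for the open type, and $[S_k]_n=0$ for the closed type. We call $k$ {\em admissible} if $[S_k]_n\ge0$ and $p_k\ge0$ on $L$. By Green's formula, this means exactly that $S_k$ solves \eqref{model}. The admissible vectors form a closed cone which is invariant under $r^\Xi$.

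Consider the linear form
\[
\ell(k)=k\cdot n+\kappa(k)\qquad\text{on }\cX_0=\{k\in\cX\mid\Xi k=0\}.
\]
It is never the zero form. This is clear for the closed type and for $W=0$. If $W_{13}\ne0$, then $\cX_0=\ker W$ is spanned by $(W_{32},W_{13},W_{21})$, whose normal component is not zero. Let $k^*\in\cX_0$ be the $D$-unit vector which is $D$-orthogonal to $\ker\ell$ and has $\ell(k^*)>0$. The field $S_{k^*}$ is the auxiliary field in \eqref{MF}.

We fix a radially nonincreasing $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$, and put $\psi=\chi(\cdot/2)-\chi\ge0$. The {\em J-integral} and its polarization are
\begin{multline*}
J(V,V';\chi)=\frac12\int_{\R^2}\bigl(\A_s\nabla V:(\partial_1V'\otimes\nabla\chi)
+\A_s\nabla V':(\partial_1V\otimes\nabla\chi)\\
-(\A_s\nabla V:\nabla V')\,\partial_1\chi\bigr)\,dx,\qquad
J(V;\chi)=J(V,V;\chi).
\end{multline*}
The same notation is used with other weights in place of $\chi$.

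\begin{lemma}\label{lem1}
(i) $J(S_k,S_l;\chi)=\frac\pi8\,k\cdot Dl$ for $k,l\in\cX$.

(ii) Let $V$ solve \eqref{model} and satisfy $\int_{B_R}|\nabla V|^2\le CR$ for all $R>0$. Assume that $p_V=0$ if $s$ is of open type, and that $[V]_n=0$ if $s$ is of closed type. Then $V=S_k+{\rm const}$ with an admissible $k$.
\end{lemma}

\begin{proof}
(i) Let $F(z)=\frac12z^{-1/2+\Xi}k$ be the derivative of the potential of $S_k$. Since $\Xi$ is $D$-skew, $F\cdot DF=k\cdot Dk/(4z)$. Replacing $z$ by $z+i\delta$ in the potential gives a field $V_\delta$ which is smooth in both closed half-planes. The integrand of $J(V_\delta;\chi)$ is the product of $\nabla\chi$ with a vector field which is divergence free in each half-plane. By the divergence theorem and \eqref{pot},
\[
J(V_\delta;\chi)=-\int_\R\chi\,\tau\cdot\partial_1[V_\delta]\,dx_1
=-\frac12\int_\R\chi\,\Im(F\cdot DF)(x_1+i\delta)\,dx_1 .
\]
Here we used that $W$ is skew. The limit $\delta\to0$ gives $J(S_k;\chi)=\frac\pi8k\cdot Dk$, and (i) follows by polarization.

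(ii) Away from the tip, $V$ solves a linear coercive transmission problem with constant coefficients and continuous traction. By difference quotients and scaling, $V$ is smooth up to $\R\setminus\{0\}$ from both sides, and $|\nabla^jV|\le C_j|x|^{1/2-j}$ for $j\ge1$. Let $a^\pm$ be its traces. The formula
\[
(\Theta^\pm)'(z)=\frac1\pi\int_\R\frac{(a^\pm)'(x_1)}{x_1-z}\,dx_1
\]
defines holomorphic functions, smooth up to $\R\setminus\{0\}$, with $\Im\Theta^\pm=a^\pm$ and $|(\Theta^\pm)'|\le C|z|^{-1/2}$. The field $w=V-\Im\Theta^\pm\langle P^\pm\rangle$ solves the system in a half-plane, has zero trace, and has energy ${\rm O}(R)$ in $B_R^\pm$. The boundary estimate
$\sup_{B_{R/2}^\pm}|\nabla w|^2\le CR^{-2}\int_{B_R^\pm}|\nabla w|^2$ shows that $w=0$.

Continuity of the traction means that $Z^+(\Theta^+)'+Z^-(\Theta^-)'$ is imaginary on $\R\setminus\{0\}$. By reflection this function is holomorphic in $\mathbb{C}\setminus\{0\}$. It is ${\rm O}(|z|^{-1/2})$, so it vanishes. Hence, up to a constant, $V$ is the field with potential $\Theta=\Theta^+-\Theta^-$. The function $F=\Theta'$ is real on the positive axis and extends by reflection to $\mathbb{C}\setminus L$. Let $F^\pm$ be its boundary values on $L$.

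For the open type, $\tau=0$ means $(D+iW)F^+=-(D-iW)F^-$. By \eqref{singb}, the invertible matrix $z^{-1/2+\Xi}$ satisfies the same relation. Therefore $z^{1/2-\Xi}F$ is single-valued and bounded, hence a real constant.

For the closed type, $F\cdot n$ is real on $L$. It is thus single-valued and ${\rm O}(|z|^{-1/2})$, so it vanishes. Then $W\Im F$ is parallel to $n$. The tangential part of $\tau=D\Re F-W\Im F$ is zero on $L$, which gives $\Re F=0$ there. Therefore $z^{1/2}F$ is a real constant orthogonal to $n$.

In both cases $V=S_k+{\rm const}$, and $k$ is admissible by \eqref{model}.
\end{proof}

\subsection{Blow-up analysis}\label{sec2.2}

We will see that $v\in H^1(\gamma;\cH(B_{2r_0}))$, so that the section $v(\cdot,s)$ is defined for every $s$. Let $c_{s,r}$ be its mean over $B_r$, and set
\begin{gather*}
v_{s,r}(y,\sigma)=r^{-1/2}\bigl(v(ry,s+r\sigma)-c_{s,r}\bigr),\qquad
V_{s,r}=v_{s,r}(\cdot,0),\\
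e(s,r)^2=\int_{B_1}|\nabla V_{s,r}|^2\,dy=\frac1r\int_{B_r}|\nabla_xv(x,s)|^2\,dx .
\end{gather*}
The field $v_{s,r}$ satisfies \eqref{VI} with the tensor $\A$ and the data $g_{s,r}=r^{1/2}g$, $b_{s,r}=r^{3/2}b$, all evaluated at $(ry,s+r\sigma)$. With $H_{s,r}=(\A-\A_s)\nabla v_{s,r}+g_{s,r}$ this reads
\begin{equation}\label{VIr}
\int(\A_s\nabla v_{s,r}+H_{s,r}):\nabla\varphi-\int b_{s,r}\cdot\varphi\ge0 .
\end{equation}
As before, for piecewise smooth $\varphi$ supported away from the front, the left-hand side equals $\int[\varphi]_n\,dp_{s,r}$ with a measure $p_{s,r}\ge0$.

\begin{lemma}\label{lem2}
We have $v\in H^1(\gamma;\cH(B_{2r_0}))$. There is $\alpha\in(0,\frac14]$ such that, for $s\in\gamma$, $R\ge1$, $Rr\le r_0$ and $|\sigma|<R$,
\begin{subequations}\label{est}
\begin{gather}
\|\partial_\sigma v_{s,r}\|_{\cH(Q_R)}+\|H_{s,r}\|_{L^2(Q_R)}
+\|b_{s,r}\|_{L^2(Q_R)}\le C_Rr^\alpha,\label{esta}\\
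\|v_{s,r}(\cdot,\sigma)-V_{s,r}\|_{\cH(B_R)}\le C_Rr^\alpha.\label{estb}
\end{gather}
If $U$ is compactly contained in $Q_R\setminus\{y=0\}$, then
\begin{equation}\label{estc}
\|v_{s,r}\|_{H^2(U^\pm)}\le C_{R,U}\bigl(1+e(s,Rr)\bigr).
\end{equation}
\end{subequations}
\end{lemma}

\begin{proof}
Let $0\le\vartheta\le1$ be a cutoff in $Q_{4r_0}(s)$, and let $c\in\R^3$. Let $\Delta_h$ be the difference quotient in the direction $e_j$. We allow $j=3$, and also $j=1$ if the support of $\vartheta$ avoids the front. For small $h$, the field
$\varphi=\frac12h^2\Delta_{-h}\bigl(\vartheta^2(\Delta_hv-c)\bigr)$
is a variation. Indeed, $c$ has no jump, so $[v+\varphi]$ is a convex combination of $[v]$ and its two translates. We insert $\varphi$ in \eqref{VI}, sum by parts, use \eqref{korn} and \eqref{cut}, and let $h\to0$. This gives
\begin{multline}\label{cacc}
\|\nabla(\vartheta(\partial_jv-c))\|_{L^2}
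\le C\|(\partial_jv-c)\otimes\nabla\vartheta\|_{L^2}\\
+C\bigl\||\nabla\A||\nabla v|+|\nabla g|+|b|\bigr\|_{L^2(\operatorname{supp}\vartheta)},
\end{multline}
where derivatives are taken on each side of $\{x_2=0\}$.

The choice $j=3$ shows that $\partial_3v\in\cH(B_{2r_0}\times\gamma)$. Hence the sections $v(\cdot,s)$ depend continuously on $s$ in $\cH(B_{2r_0})\subset L^8$. Also, $\partial_3v$ and $\tilde f$ belong to $L^6$. By H\"older's inequality,
\begin{equation}\label{low}
\|g\|_{L^2(Q_r(s))}\le Cr^{5/4},\qquad
\bigl\||\nabla v|+|\nabla g|+|b|\bigr\|_{L^2(Q_r(s))}\le Cr^{1/2}.
\end{equation}

Put $m(r)=\int_{Q_r(s)}|\nabla\partial_3v|^2$. The two halves of the shell $Q_{2r}(s)\setminus Q_r(s)$ are bonded along $\{x_2=0,\,x_1>0\}$. So Poincar\'e's inequality holds in the cracked shell with a single mean value $c$. Then \eqref{cacc} and \eqref{low} give $m(r)\le C(m(2r)-m(r))+Cr$, whence
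\[
m(r)\le\tfrac{C}{C+1}\,m(2r)+r .
\]
Iteration yields $m(r)\le Cr^{2\alpha}$ with some $\alpha\in(0,\frac14]$. By Poincar\'e's inequality again, the means of $\partial_3v$ over $Q_r(s)$ and $Q_{2r}(s)$ differ by at most $Cr^{\alpha-1/2}$. Summing over dyadic radii, we get $\|\partial_3v\|_{L^2(Q_r(s))}\le Cr^{1+\alpha}$. After rescaling, these two bounds and \eqref{low} give \eqref{esta}. Integration in $\sigma$ gives \eqref{estb}.

It follows that $\|v_{s,r}\|_{\cH(Q_R)}\le C_R(1+e(s,Rr))$. The rescaled form of \eqref{cacc}, with $j=1,3$, now bounds all second derivatives in $U^\pm$ except $\partial_2^2v_{s,r}$. This last derivative is obtained from the differential equation, since $A^{22}$ is invertible.
\end{proof}

\begin{lemma}\label{lem3}
Let $s_i\to s$, $r_i\to0$ and $N_i\ge1$. Assume that $V_{s_i,r_i}/N_i$ is bounded in $\cH(B_R)$ for each $R$. Then, along a subsequence and for every $R$,
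\[
V_{s_i,r_i}/N_i\to V\ \text{ in }\cH(B_R),\qquad
v_{s_i,r_i}/N_i\to V\ \text{ in }\cH(Q_R),
\]
where $V=V(y)$ solves the model problem at $s$.
\end{lemma}

\begin{proof}
By \eqref{est}, a subsequence of $w_i=v_{s_i,r_i}/N_i$ converges weakly in every $\cH(Q_R)$. The limit $V$ is independent of $\sigma$, and $[V]_n\ge0$. For a cutoff $0\le\vartheta\le1$, the field $\vartheta^2(V-w_i)$ is a variation of $w_i$. From \eqref{VIr}, \eqref{esta} and weak convergence we get
\[
\limsup_{i\to\infty}\int\A_{s_i}\nabla(w_i-V):\nabla\bigl(\vartheta^2(w_i-V)\bigr)\le0 .
\]
By \eqref{korn}, \eqref{cut} and Rellich's theorem, the convergence is strong. By \eqref{estb}, the sections converge strongly too.

Let $\varphi(y)$ be a variation of $V$, let $0\le\zeta(\sigma)\le1$ be a nonzero cutoff, and take $\vartheta=1$ on the support of $\zeta\varphi$. Then $\zeta\varphi+\vartheta(V-w_i)$ is a variation of $w_i$. Passing to the limit and using $\int\zeta'\,d\sigma=0$, we obtain \eqref{model}.
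\end{proof}

We fix $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ and $\int\eta\,d\sigma=1$, and we write $J(s,r)=J(V_{s,r};\chi)$. The next lemma gives the sharp energy bound at all points of the front.

\begin{lemma}\label{lem4}
For all $s\in\gamma$ and $r\le r_0/4$,
\begin{equation}\label{growth}
e(s,r)\le C,\qquad|J(s,2r)-J(s,r)|\le Cr^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Write $w=v_{s,r}$, $Y=(y,\sigma)$ and $\Psi=\eta(\sigma)\psi(y)$. For small $h$ of either sign, the map $Y\mapsto Y+h\Psi e_1$ preserves the crack and both half-spaces. Hence $w(Y+h\Psi e_1)-w(Y)$ is a variation. We divide by $h$ and use \eqref{estc} to see that \eqref{VIr} holds with equality for $\varphi=\Psi\partial_1w$. Integration by parts in $y_1$ and \eqref{est} give
\[
\Bigl|\int\Bigl(\A_s\nabla w:(\partial_1w\otimes\nabla\Psi)
-\tfrac12(\A_s\nabla w:\nabla w)\,\partial_1\Psi\Bigr)\Bigr|
\le Cr^\alpha\bigl(1+e(s,4r)\bigr).
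\]
By \eqref{esta} and \eqref{estb}, replacing $w$ with $V_{s,r}$ causes an error of the same size. The term with $\eta'$ then integrates to zero, and the integral becomes $J(V_{s,r};\psi)=J(s,2r)-J(s,r)$. Thus
\begin{equation}\label{dJ}
|J(s,2r)-J(s,r)|\le Cr^\alpha\bigl(1+e(s,4r)\bigr).
\end{equation}

It remains to bound $e$. Let $\bar e(r)$ be the maximum of $e$ on $\gamma\times[r,r_0]$. Summing \eqref{dJ} over dyadic radii gives $|J(s,r)|\le C(1+\bar e(r))$. Suppose that $\bar e$ is unbounded. Then there are $s_i\to s$ and $r_i\to0$ with $N_i:=e(s_i,r_i)=\bar e(r_i)\to\infty$. Lemma~\ref{lem3} yields a solution $V$ of \eqref{model} such that
\[
\int_{B_1}|\nabla V|^2=1,\qquad\int_{B_R}|\nabla V|^2\le R\quad(R\ge1).
\]
Put $\chi_R=\chi(\cdot/R)$ with $R=2^m$, $m\in\mathbb{N}$. Since $J$ is quadratic and the bound on it is linear in $\bar e$,
\[
J(V;\chi_R)=\lim_{i\to\infty}N_i^{-2}J(s_i,Rr_i)=0 .
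\]

Fix $h>0$, and for large $R$ let $V^h(x)=V(x+h\chi_R(x)e_1)$. This field has a shorter crack, so $V^h-V$ is a variation. By \eqref{model}, \eqref{korn} and a change of variables,
\begin{multline*}
\frac c2\int|\nabla(V^h-V)|^2
\le\frac12\int\bigl(\A_s\nabla V^h:\nabla V^h-\A_s\nabla V:\nabla V\bigr)\\
=hJ(V;\chi_R)+{\rm O}\Bigl(\frac{h^2}{R^2}\int_{B_{2R}}|\nabla V|^2\Bigr)
={\rm O}\Bigl(\frac{h^2}{R}\Bigr).
\end{multline*}
Letting $R\to\infty$, we find that $\nabla V(x+he_1)=\nabla V(x)$ for every $h>0$. The equation reduces to $A^{22}\partial_2^2V=0$, so $\nabla V$ is constant in each half-plane. The growth bound forces $\nabla V=0$, which is a contradiction.
\end{proof}

\subsection{Primal-dual monotonicity and Irwin's formula}\label{sec2.3}

\begin{theorem}\label{theo1}
For every $s\in\gamma$ there is a unique $k(s)\in\cX$ such that
\begin{subequations}\label{asym}
\begin{equation}\label{asyma}
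\int_{B_r}\bigl|\nabla_x\bigl(v(x,s)-S_{k(s)}(x)\bigr)\bigr|^2\,dx={\rm o}(r)
\quad\text{as }r\to0 .
\end{equation}
The vector $k(s)$ is admissible, and
\begin{equation}\label{asymb}
[v](-r,0,s)=r^{1/2}({\rm Id}+2\Xi)^{-1}\cos(\pi\Xi)\,r^\Xi k(s)+{\rm o}(r^{1/2}).
\end{equation}
\end{subequations}
The function $G(s)=\frac\pi8\,k(s)\cdot D(s)k(s)$ belongs to $C^{0,\alpha}(\gamma)$, and
\begin{equation}\label{JG}
|J(s,r)-G(s)|\le Cr^\alpha\quad\text{uniformly on }\gamma .
\end{equation}
\end{theorem}

\begin{proof}
For $k\in\cX$ we define the {\em interaction integral}
\[
I(V,k;\chi)=2J(V,S_k;\chi)+\int_Lp_k[V]_n\,\partial_1\chi\,dx_1 .
\]
Consider it with the weight $\psi$, which vanishes near the tip. For piecewise smooth $V$, integration by parts in $x_1$ gives
\[
2J(V,S_k;\psi)=\int\A_s\nabla V:\nabla(\psi\,\partial_1S_k)
+\int\A_s\nabla S_k:\nabla(\psi\,\partial_1V).
\]
The last integral equals $\int_Lp_k\psi\,\partial_1[V]_n\,dx_1$. Therefore
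\begin{equation}\label{green}
I(V,k;\psi)=\int\A_s\nabla V:\nabla(\psi\,\partial_1S_k)
-\int_L\psi\,\partial_1p_k\,[V]_n\,dx_1 .
\end{equation}
By density, this holds for all $V\in\cH(B_4)$.

For large $j$, let $\rho_j=2^{-j}$, $V_j=V_{s,\rho_j}$, $k_j=\rho_j^\Xi k$, and
\[
I_j(s,k)=I(V_j,k_j;\chi).
\]
These are linear forms in $k$, and they are bounded by \eqref{growth}. By \eqref{scale}, $I_{j-1}-I_j=I(V_j,k_j;\psi)$. We test the left-hand side of \eqref{VIr} with $\eta\psi\,\partial_1S_{k_j}$ and use \eqref{esta} and \eqref{estb} to evaluate the first integral in \eqref{green}. The result is
\begin{multline}\label{mono}
I_j(s,k)-I_{j-1}(s,k)=-\int\eta\psi\,\partial_1[S_{k_j}]_n\,dp_{s,\rho_j}\\
+\int_L\psi\,\partial_1p_{k_j}\,[V_j]_n\,dy_1+{\rm O}(\rho_j^\alpha|k|).
\end{multline}
Only the first integral is present for the open type, and only the second for the closed type. Accordingly, we define the nonnegative {\em defect}
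\[
d_j(s)=\int\eta\psi\,dp_{s,\rho_j}\quad\text{(open type)},\qquad
d_j(s)=\int_L\psi\,[V_j]_n\,dy_1\quad\text{(closed type)}.
\]
For $k=k^*$ we have $k_j=k^*$. By \eqref{sing}, the weight in the remaining integral of \eqref{mono} is then
\[
-\partial_1[S_{k^*}]_n=\tfrac12\ell(k^*)|y_1|^{-1/2}
\qquad\text{or}\qquad
\partial_1p_{k^*}=\tfrac14\ell(k^*)|y_1|^{-3/2},
\]
respectively. Both are positive. Consequently, with some $c>0$,
\begin{subequations}\label{two}
\begin{align}
I_j(s,k^*)-I_{j-1}(s,k^*)&\ge c\,d_j(s)-C\rho_j^\alpha,\label{twoa}\\
|I_j(s,k)-I_{j-1}(s,k)|&\le C|k|\bigl(d_j(s)+\rho_j^\alpha\bigr).\label{twob}
\end{align}
\end{subequations}
Since $I_j$ is bounded, \eqref{twoa} gives $\sum_jd_j(s)<\infty$. By \eqref{twob}, $I_j(s,k)$ then converges for every $k$. We define $k(s)\in\cX$ by
\begin{equation}\label{defk}
\frac\pi4\,k(s)\cdot Dk=\lim_{j\to\infty}I_j(s,k)\qquad\forall k\in\cX .
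\end{equation}

By \eqref{growth} and Lemma~\ref{lem3}, every subsequence of indices has a further subsequence along which $V_j\to V$ and $\rho_j^\Xi\to T$. Here $T$ is $D$-orthogonal, and $V$ solves \eqref{model} with $\int_{B_R}|\nabla V|^2\le CR$ for all $R>0$. For fixed $m\in\mathbb{Z}$, the fields $V_{j+m}$ converge to $2^{m/2}V(2^{-m}\cdot)$ up to a constant, while $d_{j+m}\to0$. The defects pass to the limit, by \eqref{VIr} for the open type and by continuity of traces for the closed type. Hence $\psi(2^m\cdot)$ has zero integral against $p_V$, respectively against $[V]_n$. Since $\sum_m\psi(2^m\cdot)=1$ away from the tip, we get $p_V=0$, respectively $[V]_n=0$.

Lemma~\ref{lem1} shows that $V=S_l+{\rm const}$ with an admissible $l$. As $p_{Tk}[S_l]_n=0$, it also gives
\[
\lim I_j(s,k)=2J(S_l,S_{Tk};\chi)=\frac\pi4\,l\cdot DTk .
\]
Comparison with \eqref{defk} yields $l=Tk(s)$. In particular, $k(s)=\lim\rho_j^{-\Xi}l$ is admissible. Since the subsequence was arbitrary,
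\[
\nabla\bigl(V_j-S_{\rho_j^\Xi k(s)}\bigr)\to0\quad\text{in }L^2(B_R)\text{ for every }R .
\]
By \eqref{scale} this is \eqref{asyma} for dyadic radii, and hence for all radii. By \eqref{estc} and the compact embedding of $H^2$ into continuous functions in three dimensions, the jumps converge uniformly for $-1\le y_1\le-\frac12$. This gives \eqref{asymb}. Uniqueness holds because $\int_{B_r}|\nabla S_k|^2\ge c\,r|k|^2$, by Lemma~\ref{lem1}(i) and \eqref{scale}.

Finally, \eqref{asyma} and Lemma~\ref{lem1}(i) give $J(s,r)\to G(s)$, and then \eqref{growth} gives \eqref{JG}. If $|s-s'|<r$, then $|J(s,r)-J(s',r)|\le Cr^\alpha$ by \eqref{estb} and $|\A_s-\A_{s'}|\le Cr$. Taking $r=2|s-s'|$ proves the H\"older continuity of $G$.
\end{proof}

Let $\Lambda\in C_c^\infty(\Omega;\R^3)$ be a {\em kinematic velocity} tangent to $\Sigma$, and let $\Gamma_t$ be the image of $\Gamma$ under its flow. Denote by $u_t$ the minimizer of $\mathcal{E}(\,\cdot\,;\Gamma_t)$ over $\mathcal{K}(\Gamma_t)$, with the same materials and load.

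\begin{theorem}\label{theo2}
The shape derivative of the energy is given by Irwin's formula
\begin{equation}\label{irwin}
\frac{d}{dt}\mathcal{E}(u_t;\Gamma_t)\Big|_{t=0}
=-\frac\pi8\int_\gamma\bigl(k(s)\cdot D(s)k(s)\bigr)\,\Lambda\cdot e_1\,ds .
\end{equation}
\end{theorem}

\begin{proof}
For small $t$, the front of $\Gamma_t$ is a graph $x_1=\xi(t,s)$ with $\xi(0,s)=0$ and $\partial_t\xi(0,s)=\Lambda\cdot e_1$. Fix a small $\rho>0$. We transport the frame components of displacements by the map
\[
(x,s)\mapsto\bigl(x+\xi(t,s)\chi(x/\rho)e_1,\,s\bigr).
\]
This is a bijection of $\mathcal{K}(\Gamma_t)$ onto $\mathcal{K}(\Gamma)$. The transformed energy has the expansion $\mathcal{E}_t=\mathcal{E}_0+t\mathcal{E}^1+{\rm o}(t)$, uniformly on bounded sets, and $\mathcal{E}^1$ is continuous. By uniform coercivity, its minimizers $w_t$ converge strongly to $u$. As usual in the velocity method, the bounds
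\[
\mathcal{E}_t(w_t)-\mathcal{E}_0(w_t)\le\mathcal{E}_t(w_t)-\mathcal{E}_0(u)
\le\mathcal{E}_t(u)-\mathcal{E}_0(u)
\]
show that the derivative exists and equals $\mathcal{E}^1(u)$. With $\zeta=\partial_t\xi(0,s)\chi(x/\rho)$ and $\omega$ from \eqref{density},
\[
\mathcal{E}^1(u)=\int\Bigl(\zeta\,\frac{\partial\omega}{\partial x_1}+\omega\,\partial_1\zeta
-\frac{\partial\omega}{\partial\nabla v}:(\partial_1v\otimes\nabla\zeta)\Bigr)\,dx\,ds .
\]
Here $\partial\omega/\partial x_1$ differentiates the coefficients only.

The value of the derivative does not depend on $\rho$, and we let $\rho\to0$. The terms containing $\zeta$ or $\partial_3\zeta$ tend to zero by dominated convergence. The others carry the factor $|\nabla_x\zeta|\le C/\rho$. In $L^2(B_{2\rho}\times\gamma)$, the norm of $\nabla_xv$ is ${\rm O}(\rho^{1/2})$ by \eqref{growth}. The norms of $v$, $\partial_3v$ and $\tilde f$ are ${\rm O}(\rho^{2/3})$, since these functions lie in $L^6$. Also $|\A-\A_s|\le C\rho$ there. So only the terms quadratic in $\nabla_xv$ with the coefficient $\A_s$ survive, and
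\[
\mathcal{E}^1(u)=-\int_\gamma J(s,\rho)\,\Lambda\cdot e_1\,ds+{\rm o}(1).
\]
Now \eqref{JG} gives \eqref{irwin}.
\end{proof}

\subsection{State of contact near the front}\label{sec2.4}

At a point of closed type, Theorem~\ref{theo1} says that the opening is ${\rm o}(r^{1/2})$. To show that it is exactly zero, we need a substitute for the maximum principle.

Let $\mathcal{B}$ be the unit ball of $\R^3$, cracked along the whole plane $\{y_2=0\}$. Let $\|\cdot\|$ be the norm of $H^1(\mathcal{B}^+\cup\mathcal{B}^-)$. For a frozen tensor $\A^0$, let $\mathcal{P}(\A^0)$ be the space of fields $\Pi$ which are affine on each side, satisfy $[\Pi]_n=0$, and have the traction $(\A^0\nabla\Pi)n=-q(\Pi)n$ on both sides, with some number $q(\Pi)$. Since $A^{22}$ is invertible, a small change of $\A^0$ can be compensated by a small change of $\partial_2\Pi^\pm$ which keeps the jump and the tractions.

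\begin{lemma}\label{lem5}
There are constants $\theta\in(0,\frac12)$ and $\varepsilon,C_1>0$, independent of the frozen tensor $\A^0$, with the following property. Let $[w]_n\ge0$, and let
\[
\int(\A^0\nabla w+H):\nabla\varphi\ge\int b\cdot\varphi
\]
for all variations in $\mathcal{B}$. Suppose that $\Pi\in\mathcal{P}(\A^0)$ and $E>0$ satisfy
\[
\|w-\Pi\|\le E\le\varepsilon q(\Pi),\qquad\|H\|_{L^2}+\|b\|_{L^2}\le\varepsilon E .
\]
Then there is $\Pi'\in\mathcal{P}(\A^0)$ with
\[
|\nabla(\Pi'-\Pi)|\le C_1E,\qquad
\|\theta^{-1}(w-\Pi')(\theta\,\cdot)\|\le\theta^{1/4}E .
\]
\end{lemma}

\begin{proof}
Consider first the linear problem in which $[z]_n=0$ and $\int\A^0\nabla z:\nabla\varphi=0$ for all compactly supported $\varphi$ with $[\varphi]_n=0$. By \eqref{korn} and difference quotients, its solutions are smooth up to the plane from both sides, with uniform local bounds. The two first-order Taylor polynomials of $z$ at the origin form an element $\Pi_z\in\mathcal{P}(\A^0)$. If $\|z\|\le1$, then
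\[
|\nabla\Pi_z|\le C_0,\qquad\|\theta^{-1}(z-\Pi_z)(\theta\,\cdot)\|\le C_0\theta .
\]
We choose $\theta$ with $C_0\theta<\theta^{1/4}$ and put $C_1=C_0+1$.

Suppose that the assertion fails along a sequence $\varepsilon_i\to0$. We may assume that $\A^0_i\to\A^0$ and that $z_i=(w_i-\Pi_i)/E_i$ converges weakly to some $z$. Put $\mu_i=q(\Pi_i)/E_i\to\infty$. All variations of $z_i$ satisfy
\[
\int\A_i^0\nabla z_i:\nabla\varphi+\mu_i\int_{\{y_2=0\}}[\varphi]_n
\ge-\varepsilon_i\|\varphi\| .
\]
The choice $\varphi=-\vartheta^2z_i$ gives $\mu_i\int\vartheta^2[z_i]_n\le C$, so $[z]_n=0$. For $\varphi=\vartheta^2(z-z_i)$ the term with $\mu_i$ is nonpositive and can be dropped. As in Lemma~\ref{lem3}, it follows that $z_i\to z$ strongly on smaller balls. Test fields with $[\varphi]_n=0$ show that $z$ solves the linear problem. Take $\Pi_{z,i}\in\mathcal{P}(\A^0_i)$ converging to $\Pi_z$. For large $i$, the field $\Pi_i+E_i\Pi_{z,i}$ has the required properties, which is a contradiction.
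\end{proof}

\begin{theorem}\label{theo3}
Let $\gamma'\subset\gamma$ be relatively open. Assume that either
\begin{itemize}
\item[(a)] $W=0$ on $\gamma'$, or
\item[(b)] all points of $\gamma'$ are of closed type.
\end{itemize}
Then $k$ is continuous on $\gamma'$, and \eqref{asym} holds locally uniformly there. If $s_0\in\gamma'$ and $\ell(k(s_0))\neq0$, then this point of the front has a neighborhood $U\subset\R^3$ such that $[u]\cdot n>0$ on $\Gamma\cap U$ in case (a), and $[u]\cdot n=0$ on $\Gamma\cap U$ in case (b).
\end{theorem}

\begin{proof}
On $\gamma'$ we have $\Xi=0$, and $\ker\ell$ and $k^*$ depend continuously on $s$. The constants in \eqref{two} are therefore locally uniform. Each $I_j$ is continuous in $(s,k)$. Write
\[
k(s)=a(s)k^*(s)+k^0(s),\qquad k^0(s)\in\ker\ell .
\]
Admissibility means that $a(s)\ge0$. For $k\in\ker\ell$, both integrals in \eqref{mono} vanish. So $I_j(s,k)$ converges locally uniformly for such $k$, and $k^0$ is continuous by \eqref{defk}. Since $G$ is continuous, so is $a=(\frac8\pi G-k^0\cdot Dk^0)^{1/2}$.

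For large $C'$, the continuous functions $I_j(s,k^*(s))-C'\rho_j^\alpha$ increase with $j$ by \eqref{twoa}. Their limit $\frac\pi4a(s)$ is continuous. By Dini's theorem, the convergence is locally uniform. By \eqref{two}, the same is true of the series $\sum_jd_j(s)$ and of the limit \eqref{defk}. Hence the identification of blow-up limits in the proof of Theorem~\ref{theo1} applies also to moving centers $s_i\to s_0\in\gamma'$. Up to additive constants, it gives
\begin{equation}\label{unif}
v_{s,r}\to S_{k(s_0)}\quad\text{in every }\cH(Q_R)\quad\text{as }(s,r)\to(s_0,0).
\end{equation}
By \eqref{estc}, the jumps converge locally uniformly away from the front. This proves the first assertion. It also settles case (a), where $r^{-1/2}[v]_n(-r,0,s)\to\ell(k(s_0))>0$.

In case (b) we must show that $[v_{s,r}]_n$ vanishes at $Y_0=(-1,0,0)$ for all $(s,r)$ near $(s_0,0)$. The pressure of $S_{k(s_0)}$ at $Y_0$ is $q_0=\frac12\ell(k(s_0))>0$. On the two halves of the ball $|Y-Y_0|<\frac12$, the fields $v_{s,r}$ are bounded in $H^2\subset W^{1,6}\subset C^{0,1/2}$. Moreover, $|c_{s,r}|\le Cr^{-1/4}$, because the sections of $v$ are bounded in $L^8$. Hence, on these half-balls,
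\begin{equation}\label{small}
g_{s,r}=\mathbb{B}\,(r^{1/2}c_{s,r}+rv_{s,r})\to0\ \text{ in }C^{0,1/2},\qquad
b_{s,r}\to0\ \text{ in }L^6 .
\end{equation}

Let $\A^0$ and $g^0$ be the one-sided values at $Y_0$ of the rescaled tensor and of $g_{s,r}$. For $0<\rho<\frac12$ put
\[
w(Y)=\rho^{-1}v_{s,r}(Y_0+\rho Y)+y_2a^\pm\quad\text{on }\mathcal{B}^\pm,
\]
where the vectors $a^\pm$ are defined by $(g^0-\A^0(a^\pm\otimes n))n=0$. A piecewise constant matrix which annihilates $n$ has zero integral against $\nabla\varphi$. So $w$ satisfies the variational inequality of Lemma~\ref{lem5} with
\begin{equation}\label{data}
|H(Y)|\le\delta|Y|^{1/2}(1+|\nabla w|),\qquad\|b\|_{L^6}\le\delta .
\end{equation}
By \eqref{small}, both $\delta$ and $a^\pm$ tend to zero as $(s,r)\to(s_0,0)$ with $\rho$ fixed. By \eqref{unif} and Taylor expansion of $S_{k(s_0)}$ at $Y_0$, there is $\Pi_0\in\mathcal{P}(\A^0)$ with
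\[
q(\Pi_0)=q_0,\qquad|\nabla\Pi_0|\le C,\qquad\|w-\Pi_0\|\le C\rho+{\rm o}(1),
\]
where $C$ does not depend on $\rho$.

Let $|q(\Pi)|\le C_2|\nabla\Pi|$ for all $\Pi$, and put $E_j=\theta^{j/4}E_0$. We choose $E_0$ so small that
\[
E_0\le\varepsilon q_0/2,\qquad C_1C_2\sum_{j\ge0}E_j\le q_0/2 .
\]
Then we fix $\rho$ with $C\rho<E_0$, and finally we take $(s,r)$ close to $(s_0,0)$. Let $w_j=\theta^{-j}w(\theta^j\cdot)$. We claim that there are $\Pi_j\in\mathcal{P}(\A^0)$ with
\[
\|w_j-\Pi_j\|\le E_j,\qquad|\nabla(\Pi_j-\Pi_0)|\le C_1\sum_{i<j}E_i .
\]
This holds for $j=0$. If it holds for some $j$, then $q(\Pi_j)\ge q_0/2$, and $\nabla w_j$ is bounded in $L^2$ independently of $j$. By \eqref{data}, the data $H(\theta^j\cdot)$ and $\theta^jb(\theta^j\cdot)$ of $w_j$ have total $L^2$ norm at most $C\delta\theta^{j/2}$. For small $\delta$ this is at most $\varepsilon E_j$. Lemma~\ref{lem5} then gives $\Pi_{j+1}=\theta^{-1}\Pi'(\theta\,\cdot)$, and the claim follows.

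Since $[\Pi_j]_n=0$, we conclude that $[w_j]_n\to0$ in $L^2$. The function $[w]_n$ is continuous, so $[w]_n(0)=0$. This is the required equality $[v_{s,r}]_n(Y_0)=0$.
\end{proof}

A crack in a single material is a special case.

\begin{corollary}\label{cor1}
If $\mathbf{C}$ is continuous across $\Sigma$, then
\[
[v](-r,0,s)=r^{1/2}k(s)+{\rm o}(r^{1/2})\quad\text{uniformly on }\gamma,
\]
where $k$ is continuous and $k\cdot n\ge0$. The crack is open near every point of the front with $k\cdot n>0$.
\end{corollary}

Indeed, in this case $P^-=\overline{P^+}$ and $Z^-=\overline{Z^+}$, so that $W=0$.

\section{Example of closed front: isotropic bimaterial}\label{sec3}

Let both materials be isotropic, with constant shear moduli $\mu^\pm$ and Poisson ratios $\nu^\pm$. The crack, its front and the load remain arbitrary. For $x_2>0$, the decaying solution with trace $ae^{ix_1}$ is
\[
a\phi+\frac{ia_1-a_2}{3-4\nu^+}\,x_2\nabla\phi,\qquad\phi=e^{ix_1-x_2}.
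\]
Computing its traction, and reflecting for $x_2<0$, we find
\[
(Z^\pm)^{-1}=\frac1{\mu^\pm}
\begin{pmatrix}
1-\nu^\pm&\pm i(\frac12-\nu^\pm)&0\\
\mp i(\frac12-\nu^\pm)&1-\nu^\pm&0\\
0&0&1
\end{pmatrix}.
\]
We introduce two compliances and the {\em Dundurs parameter} $\beta$:
\begin{gather*}
c_1=\frac{1-\nu^+}{\mu^+}+\frac{1-\nu^-}{\mu^-},\qquad
c_3=\frac1{\mu^+}+\frac1{\mu^-},\\
\beta=\frac1{2c_1}\Bigl(\frac{1-2\nu^-}{\mu^-}-\frac{1-2\nu^+}{\mu^+}\Bigr).
\end{gather*}
With $d=1/(c_1(1-\beta^2))$, formula \eqref{DW} gives
\begin{equation}\label{iso}
D={\rm diag}(d,d,1/c_3),\qquad W=\beta d\,(e_1\otimes e_2-e_2\otimes e_1).
\end{equation}
Thus the whole front is of closed type if $\beta\ne0$, and $W=0$ if $\beta=0$. In both cases $\Xi=0$. By \eqref{pot}, the traction of $S_{k(s)}$ ahead of the front is
\[
\tau=(2\pi x_1)^{-1/2}(K_{II},K_I,K_{III}),\qquad
(K_{II},K_I,K_{III})=\sqrt{\pi/2}\;Dk(s).
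\]
These are the usual {\em stress intensity factors}. For $\beta\neq0$ we have $\ell(k)=\beta dk_1=\sqrt{2/\pi}\,\beta K_{II}$. Theorems~\ref{theo1}--\ref{theo3} now take the following form.

\begin{theorem}\label{theo4}
For an isotropic bimaterial, the factors $K_I,K_{II},K_{III}$ exist at every point of $\gamma$ and are continuous. The shape derivative of the energy is $-\int_\gamma G\,\Lambda\cdot e_1\,ds$, where
\[
G=\frac{c_1(1-\beta^2)}{4}\bigl(K_I^2+K_{II}^2\bigr)+\frac{c_3}{4}K_{III}^2 .
\]

(i) If $\beta\neq0$, then for every load
\[
K_I=0,\qquad\beta K_{II}\ge0\qquad\text{on }\gamma .
\]
The faces are in contact in a neighborhood of each point of $\gamma$ where $K_{II}\ne0$.

(ii) If $\beta=0$, then $K_I\ge0$ on $\gamma$. The faces are separated in a neighborhood of each point of $\gamma$ where $K_I\ne0$.
\end{theorem}

Assertion (i) is Comninou's hypothesis. An interface crack with $\beta\ne0$ is closed along its front wherever the in-plane modes release energy, even under purely tensile loading.

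\begin{remark}\label{rem1}
Non-penetration does not always exclude oscillation. Take an isotropic pair with $\beta\ne0$, and let $T={\rm Id}+\delta\,e_3\otimes e_2$ with a small $\delta\neq0$. At a point of the front, define new elasticity tensors on symmetric matrices $\epsilon$ by
\[
\mathbf{C}'\epsilon:\epsilon=\mathbf{C}(T^\top\epsilon T):(T^\top\epsilon T).
\]
A plane field $V$ has the same energy for $\mathbf{C}'$ as $T^\top V$ has for $\mathbf{C}$. Hence $M'=TMT^\top$ and $W'_{13}=\delta\beta d\ne0$. The point is now of open type with $\Xi\ne0$, and by Theorem~\ref{theo1} its singular field carries no pressure under any load.

By \eqref{singa}, the admissible cone contains a neighborhood of $k^*$, so there are oscillating solutions of \eqref{model}. The range of $\Xi$ is the image of ${\rm span}\{e_1,e_2\}$ under $T^{-\top}$, and it contains $n$. Therefore one of these solutions has the opening $r^{1/2}(1+\cos(\epsilon_0\log r))$, where $\pm i\epsilon_0$ are the nonzero eigenvalues of $\Xi$. Its faces touch at infinitely many isolated points which accumulate at the tip.
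\end{remark}

\section{Conclusion}\label{sec4}

Under frictionless non-penetration, the generalized J-integral has a continuous density on the crack front, and this density is a quadratic form of the intensity factors. Griffith's criterion can therefore be imposed point by point without knowledge of the contact set. The matrix $W$ alone decides whether the leading term is traction free or closed.

Several questions are left open. We have not described the contact set near points where $\ell(k)=0$ or $W_{13}\ne0$, and we have not estimated the width of the contact zone. Formula \eqref{irwin} covers extension along the interface, so kinking needs a separate analysis. Coulomb friction can change the singular exponent, see \cite{IKT}, and would require a different monotone quantity.

\end{document}
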